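# Optimal Leading Regret Constants for Asynchronous Proactive Data-Parallel Learning with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the asynchronous proactive data-parallel (APDP) model of Zhao, Zhou and Gao, each mini-batch mixes fresh gradients with gradients that are one version old, in a proportion that the parameter server cannot foresee. For convex $L$-Lipschitz losses and batches of at most $M$ points, they bound the average regret by $4MFL/\sqrt T$. In this paper, we determine the optimal leading constant for comparators within Euclidean distance $\sqrt2F$ of a known point. If the horizon $T$ is unknown, it is $\gamma\sqrt{2+2\sqrt2}\approx2.872$ in every dimension, where $\gamma\approx1.307$ is the root of an explicit function. If $T$ is known and the dimension is at least two, it is $\sqrt{2+2\sqrt2}\approx2.197$. The upper bounds use an over-relaxed server update and need no change to the workers. We further prove that, for every fixed finite-dimensional norm and every compact convex comparator set with more than one point, the ratio of asynchronous to synchronous minimax regret tends to $\sqrt{1+\sqrt2}$.

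## KEYWORDS

asynchronous distributed computation, stale gradients, minimax regret, anytime algorithms, over-relaxation

## 1 INTRODUCTION

Large models are usually trained by many workers that report to a parameter server. Under synchronous training, the workers sit idle while a new parameter travels to them. The APDP model of Zhao, Zhou and Gao [19] lets them keep computing with the old parameter. Each batch then has a stale part and a fresh part, whose sizes depend on the network.

The main theorem of [19] bounds the average regret of gradient descent in this model by

$$\frac{3\sigma M^2L^2}{\sqrt T}+\frac{F^2}{\sigma\sqrt T},\tag{1}$$

where $\sigma/\sqrt t$ is the learning rate. The order $1/\sqrt T$ is optimal even without staleness [1], so the whole cost of asynchrony lies in the coefficient 3. This coefficient is 1 for synchronous training. It can be made 2 if every gradient is known to be stale [16]. For unpredictable mixtures, the best general bounds that we know, those for delayed dual averaging [8], still give 3.

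In this paper, we show that the right coefficient is $1+\sqrt2$. An unpredictable mixture is therefore strictly worse than permanent staleness, but it is cheaper than the earlier bounds suggest. We make three contributions, all for convex Lipschitz losses and staleness at most one.

- We give a linear-time server update that satisfies (1) with $1+\sqrt2$ in place of 3, for every $T$. It does not need the assumption of [19] that the iterates stay bounded.
- For a Euclidean ball of comparators, we find the optimal leading constant with and without knowledge of $T$. The remainders in our upper bounds are free of the dimension, and the lower bounds apply to every server.
- For any fixed finite-dimensional norm and compact convex comparator set, we convert synchronous guarantees into asynchronous ones and back. The conversion factor is $\sqrt{1+\sqrt2}$, up to an additive $O(T^{5/11})$ in the total regret.

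**Table 1: Coefficient of $MFL/\sqrt T$ in the Euclidean average regret**

| Guarantee | Earlier bound | This paper | Our lower bound |
|---|---|---|---|
| Unknown horizon, every $T$ | 4, or 3.464 after tuning (1) | 3.108 | 2.872 |
| Unknown horizon, $T\to\infty$ | 3.464 | **2.872** | **2.872** |
| Known horizon, $T\to\infty$ | 2.449 | **2.197** | **2.197** (dimension $\ge2$) |

Section 2 sets up the model and Section 3 describes the new updates. Section 4 states their convergence properties, which Section 5 proves. Section 6 discusses earlier work and Section 7 concludes.

## 2 GRADIENT DESCENT UNDER APDP

### 2.1 The APDP Model

Each data point $x$ has a convex $L$-Lipschitz loss $Q(\cdot,x)$ on $\mathbb R^d$. We write $\nabla Q$ for any subgradient and $Q(\theta,A)=\sum_{x\in A}Q(\theta,x)$. Norms are Euclidean unless stated otherwise.

At iteration $t$, the server broadcasts $\theta^t$. It then pulls a batch $A_t$ of at most $M$ points, split into a stale part $B_t$ and a fresh part $C_t$, with $B_1=\emptyset$. It receives the single vector

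$$G_t=\sum_{x\in B_t}\nabla Q(\theta^{t-1},x)+\sum_{x\in C_t}\nabla Q(\theta^t,x).$$

The data and the splits are arbitrary. The update in [19] is $\theta^{t+1}=\theta^t-\eta_tG_t$. The *synchronous model* is the case in which every $B_t$ is empty.

A *server* is any rule that chooses $\theta^t$ from the first $t-1$ batches. Our updates use only $G_1,\dots,G_{t-1}$. Our lower bounds also allow the server to see the past splits and the entire past loss functions.

### 2.2 Regret

The points evaluated at $\theta^t$ form $\tilde A_t=C_t\cup B_{t+1}$. As in [19], the average regret is

$$R[\Theta]=\frac1T\sum_{t=1}^T\big[Q(\theta^t,\tilde A_t)-Q(\theta^*,\tilde A_t)\big].$$

Theorem 5.1 of [19] assumes $D(\theta\|\theta')\le F^2$ for all parameters involved. We use the standard reading $D(\theta\|\theta')=\frac12\|\theta-\theta'\|^2$ of [11]. We assume only that

$$\theta^*\in K=\{\theta:\ D(\theta\|\theta^0)\le F^2\}\tag{2}$$

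for a known starting point $\theta^0$. As in [19], the iterates are not projected.

For a given server, let $\mathcal R_T$ be the supremum of the total regret $T\,R[\Theta]$ over the data, the splits and $\theta^*\in K$. In [19], $\theta^*$ minimizes the loss on the whole dataset. This gives the same supremum, because sufficiently many unprocessed points with loss $L\|\theta-u\|$ make any $u$ the minimizer.

We treat deterministic servers. Our lower bounds use linear losses that do not depend on the iterates. They therefore extend to the expected regret of randomized servers with integrable iterates, by replacing each iterate with its mean.

### 2.3 Normalization

By translating and scaling, the proofs may take $\theta^0=0$, $ML=1$ and $\sqrt2F=1$. The set (2) is then the unit ball, and total regret is measured in units of $\sqrt2MFL$.

Let $b_t$ and $c_t$ be the negatives of the stale and fresh sums in $G_t$. Put

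$$a_t=b_t+c_t,\qquad S_t=\sum_{i\le t}a_i,\qquad \Gamma_t=\sum_{i\le t}\big(\langle b_i,\theta^{i-1}\rangle+\langle c_i,\theta^i\rangle\big).$$

Then $b_1=0$ and $\|b_t\|+\|c_t\|\le1$. We call $\Gamma_t$ the *gain*. Convexity gives

$$T\,R[\Theta]\le\sum_{t=1}^T\langle c_t+b_{t+1},\theta^*-\theta^t\rangle
=\langle S_T,\theta^*\rangle-\Gamma_T+\langle b_{T+1},\theta^*-\theta^T\rangle,\tag{3}$$

with equality for linear losses. Throughout, we write

$$\mu=1/\sqrt2,\qquad\rho=\sqrt2-1,\qquad v=1+\sqrt2 .$$

These constants satisfy

$$v=1+2\mu,\qquad\rho=2\mu-1,\qquad\rho(1+\mu)=\mu,\qquad\mu\rho=1-\mu.\tag{4}$$

## 3 OVER-RELAXED PARAMETER SERVER

### 3.1 Overview

The coefficient 3 is not slack in the analysis of gradient descent. To see this, take $d=1$, normalized units, $T\ge9$, $\theta^1=0$ and a constant rate $\eta$. Let $a_1=0$, and let $a_2,\dots,a_{T+1}\in\{\pm1\}$ be fully stale, with at most one change of sign. With $S=S_{T+1}$, the total regret against the best comparator is

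$$|S|-\frac\eta2S^2+\frac{\eta T}2+\eta\sum_ta_ta_{t-1}\ \ge\ |S|-\frac\eta2S^2+\frac\eta2(3T-6).$$

Choose $|S|$ within 1 of $1/\eta$ if $\eta\ge1/T$, and $S=T$ otherwise. In both cases the regret is at least $\sqrt{3T-7}$.

The loss comes from long runs of similar gradients, during which the stale parameter lags behind. The server can reduce the lag by overshooting. However, an overshoot is punished when a fresh gradient points the other way. The factor $\sqrt2$ below balances these two risks.

### 3.2 Basic Update

The server keeps a vector $p_t$, with $p_1=0$. After each pull it moves this vector $\sqrt2$ times the distance to the accumulated gradient:

$$p_{t+1}=p_t+\sqrt2\Big(\sum_{i\le t}G_i-p_t\Big),\qquad\theta^t=\theta^0-\eta_tp_t.\tag{5}$$

With the factor 1 in place of $\sqrt2$, this is dual averaging [13].

In normalized units, define

$$e_1=0,\qquad e_{t+1}=a_t-\rho e_t,\qquad P_t=S_{t-1}+\rho e_t,\qquad P_0=0.\tag{6}$$

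Then (5) reads $\theta^t=\eta_tP_t$. By induction and (4),

$$P_{t-1}=S_{t-1}-e_t,\qquad\|e_t\|\le1+\mu.\tag{7}$$

### 3.3 Anytime Update

For an unknown horizon, we replace the linear map $P\mapsto\eta_tP$ by the gradient of a potential. Let

$$\phi(x)=x\int_0^xe^{y^2/2}\,dy-e^{x^2/2}.$$

This is the function used in [7, 17]. It is even and strictly convex, and it satisfies

$$\phi(0)=-1,\qquad\phi''(x)=e^{x^2/2},\qquad\phi=x\phi'-\phi''.$$

Let $\gamma\approx1.30693$ be its positive root. In normalized units, set

$$U(s,S)=\frac{\sqrt{vs}}{\phi'(\gamma)}\,\phi\Big(\frac{\|S\|}{\sqrt{vs}}\Big).$$

Let $Y_0=0$, and let $Y_t$ be the projection of $Y_{t-1}+a_t$ onto the centered ball of radius $2\sqrt{vt}$. With $e_t$ from (6), the server broadcasts

$$\theta^t=\nabla U(t,\,Y_{t-1}+\rho e_t),\tag{8}$$

where $\nabla$ acts on the second argument. Both updates take $O(d)$ operations per pull, and (8) also evaluates one scalar integral.

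## 4 CONVERGENCE PROPERTY

We begin with an auxiliary lemma. It shows that the extra cost of staleness, amortized over the iterations, is at most $\mu$ per pull for every split.

**LEMMA 4.1.** *Let $\langle\cdot,\cdot\rangle$ be any positive semidefinite symmetric bilinear form, with seminorm $\|\cdot\|$. If $\|b\|+\|c\|\le1$ and $\|e\|\le1+\mu$, then*

$$\langle b,e\rangle-\rho\langle c,e\rangle+\mu\|b+c-\rho e\|\le\mu+\mu\|e\|.$$

The first theorem directly strengthens Theorem 5.1 of [19].

**THEOREM 4.2.** *Suppose the losses are convex and $L$-Lipschitz, batches have at most $M$ points, and (2) holds. With $\eta_t=\sigma/\sqrt t$, update (5) satisfies, for every $T\ge1$,*

$$R[\Theta]\le\frac{(1+\sqrt2)\,\sigma M^2L^2}{\sqrt T}+\frac{F^2}{\sigma\sqrt T}.$$

*For $\sigma=F/(\sqrt v\,ML)$, the bound is $2\sqrt v\,MFL/\sqrt T$. If $T$ is known, the constant rate $\eta=F/(ML\sqrt{1+vT/2})$ gives*

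$$\mathcal R_T\le MFL\sqrt{2vT+4}.$$

**THEOREM 4.3.** *Under the same assumptions, update (8) satisfies, for every $T\ge1$,*

$$\mathcal R_T\le MFL\big(\gamma\sqrt{2vT}+O(\log(T+1))\big),$$

*where the implied constant is absolute.*

The leading constants in the last two bounds cannot be lowered.

**THEOREM 4.4.** *Let the comparator set be the ball (2).*

*(a) If $d\ge2$, every server, even one that knows $T$, has $\mathcal R_T\ge MFL(\sqrt{2vT}-O(1))$, with an absolute implied constant.*

*(b) If $d\ge1$, every server that does not know $T$ has $\limsup_{T\to\infty}\mathcal R_T/\sqrt T\ge\gamma\sqrt{2v}\,MFL$.*

The factor $\sqrt v$ is not specific to Euclidean geometry. The next theorem applies even when the synchronous constant is itself unknown.

**THEOREM 4.5.** *Fix $d$, a norm on $\mathbb R^d$ and a nonempty compact convex comparator set $K$. Let the losses be convex and $L$-Lipschitz in this norm, scaled so that $ML=1$. Let $T_0\le\infty$, and let $\psi\ge0$ satisfy*

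$$0\le\psi(t)-\psi(s)\le\Lambda\sqrt{t-s}\qquad\text{for all integers }0\le s\le t.$$

*(a) If a synchronous server has $\mathcal R_T\le\psi(T)$ for all $T\le T_0$, then some APDP server has $\mathcal R_T\le\sqrt v\,\psi(T)+O(T^{5/11})$ for all $T\le T_0$.*

*(b) If an APDP server has $\mathcal R_T\le\psi(T)$ for all $T\le T_0$, then some synchronous server has $\mathcal R_T\le\psi(T)/\sqrt v+O(T^{5/11})$ for all $T\le T_0$.*

*The implied constants depend only on $d$, the norm, $K$ and $\Lambda$.*

**COROLLARY 4.6.** *In the setting of Theorem 4.5, suppose $K$ has more than one point. In each model, let $V_T=\inf\mathcal R_T$ over all servers. Let $\alpha=\inf\limsup_T\mathcal R_T/\sqrt T$ over servers that do not know $T$. Then*

$$\lim_{T\to\infty}\frac{V_T^{\rm APDP}}{V_T^{\rm sync}}=\sqrt{1+\sqrt2},\qquad\alpha^{\rm APDP}=\sqrt{1+\sqrt2}\;\alpha^{\rm sync}.$$

## 5 PROOFS

### 5.1 Proof of Lemma 4.1

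The left side is convex in $(b,c)$. Every admissible pair is a convex combination of pairs $(a,0)$ and $(0,a)$ with $\|a\|\le1$, so it suffices to check these. Put $x=\|e\|$.

*Fresh batch, $(b,c)=(0,a)$.* The left side is at most $\rho x+\mu(1+\rho x)$. By (4), this equals $\mu+\mu x$.

*Stale batch, $(b,c)=(a,0)$.* Let $\delta=x-\langle a,e\rangle\ge0$. Since $x\le1+\mu$, (4) gives $1-\rho x\ge1-\mu=\mu\rho$. Hence

$$\|a-\rho e\|^2\le(1-\rho x)^2+2\rho\delta\le(1-\rho x+\delta/\mu)^2 .$$

The left side is therefore at most $x-\delta+\mu(1-\rho x)+\delta=\mu+\mu x$. ∎

### 5.2 Proof of Theorem 4.2

We work in normalized units and define

$$E_t=\|S_t\|^2+2\langle b_{t+1},P_t\rangle+2\mu\|e_{t+1}\|+2 ,$$

so that $E_0=2$. By (7) and the identity $2(1-\mu)(1+\mu)=1$,

$$E_t\ge\|S_t+b_{t+1}\|^2+1-2(1-\mu)\|e_{t+1}\|\ge\|S_t+b_{t+1}\|^2 .\tag{9}$$

Since $S_{t-1}=P_{t-1}+e_t=P_t-\rho e_t$, we have

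$$\|S_t\|^2-\|S_{t-1}\|^2=\|a_t\|^2+2\langle b_t,P_{t-1}+e_t\rangle+2\langle c_t,P_t-\rho e_t\rangle .$$

Lemma 4.1 and $v=1+2\mu$ now give

$$E_t-E_{t-1}\le v+2\langle c_t+b_{t+1},P_t\rangle .$$

Let the rates be positive and nonincreasing. Multiply by $\eta_t/2$ and sum by parts, using $E_t\ge0$:

$$\sum_{t=1}^T\langle c_t+b_{t+1},\theta^t\rangle\ge\frac{\eta_T}2E_T-\eta_1-\frac v2\sum_{t=1}^T\eta_t .$$

By (9), $\langle S_T+b_{T+1},\theta^*\rangle\le\|\theta^*\|^2/(2\eta_T)+\eta_TE_T/2$. We substitute both bounds into (3) and restore the units:

$$T\,R[\Theta]\le\frac{F^2}{\eta_T}+M^2L^2\Big(\eta_1+\frac v2\sum_{t=1}^T\eta_t\Big).$$

For $\eta_t=\sigma/\sqrt t$, the bracket is at most $v\sigma\sqrt T$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$ and $v\ge2$. For a constant rate, the bracket equals $\eta(1+vT/2)$. The stated choices of $\sigma$ and $\eta$ give the claims. ∎

### 5.3 Proof of Theorem 4.3

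**Properties of the potential.** Write $x=\|S\|/\sqrt{vs}$. Up to the factor $1/(\phi'(\gamma)\sqrt{vs})$, the Hessian of $U$ has radial eigenvalue $\phi''(x)$ and tangential eigenvalue $\phi'(x)/x\in[1,\phi''(x)]$. The equation $\phi-x\phi'=-\phi''$ and the tangent line of $\phi$ at $\gamma$ give

$$\partial_sU=-\frac v2\|\nabla^2U\|,\qquad U(s,S)\ge\|S\|-\gamma\sqrt{vs}.\tag{10}$$

The function $\phi(x)$ is an entire function of $x^2$. On the region $\|S\|\le4\sqrt{vs}$, the chain rule and scaling therefore give

$$\|\partial_s^i\nabla^jU\|=O(s^{1/2-i-j/2})\quad(i+j\le3),\qquad\nabla^2U\succeq\Omega(s^{-1/2})I .\tag{11}$$

These are operator norms, and the constants do not depend on $d$.

**One iteration.** Let $n_t=Y_{t-1}+a_t-Y_t$ be the part removed by the projection. Then $n_1=0$ and $\|n_t\|\le1$. Define

$$H_t=\nabla^2U(t,Y_t),\qquad\chi_t=\|H_t\|,\qquad J_t(e)=\mu\sqrt{\chi_t\,e^\top H_te}.$$

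Fix $t\ge2$, and abbreviate $Y=Y_{t-1}$, $H=H_{t-1}$, $\chi=\chi_{t-1}$ and $g=\nabla U(t-1,Y)$. By (6),

$$Y_{t-2}+\rho e_{t-1}=Y+n_{t-1}-e_t .$$

All points used below are within distance 3 of $Y$, and all times lie in $[t-1,t]$, so (11) applies. Taylor expansion at $(t-1,Y)$ and (10) give

$$\begin{aligned}
\theta^t&=g+\rho He_t+O(1/t),\\
\theta^{t-1}&=g-He_t+Hn_{t-1}+O(1/t),\\
U(t,Y+a_t)&=U(t-1,Y)+\langle g,a_t\rangle+\tfrac12a_t^\top Ha_t-\tfrac v2\chi+O(1/t).
\end{aligned}$$

The seminorm of the form $H/\chi$ is at most the Euclidean norm. Applying Lemma 4.1 to this form yields

$$b_t^\top He_t-\rho c_t^\top He_t\le\mu\chi+J_{t-1}(e_t)-J_{t-1}(e_{t+1}).$$

Since $a_t^\top Ha_t\le\chi$ and $\frac12+\mu=\frac v2$, we obtain

$$U(t,Y+a_t)-U(t-1,Y)-(\Gamma_t-\Gamma_{t-1})\le J_{t-1}(e_t)-J_{t-1}(e_{t+1})+\chi_{t-1}\|n_{t-1}\|+O(1/t).\tag{12}$$

By (11), the matrices $\chi_tH_t$ and $\chi_{t-1}H_{t-1}$ are both $\succeq\Omega(1/t)I$, and they differ by $O(t^{-3/2})$. Hence $J_{t-1}(e_{t+1})=J_t(e_{t+1})+O(1/t)$.

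Outside the projection ball, the radial slope of $U(t,\cdot)$ is at least $1+\kappa$, where $\kappa=\phi'(2)/\phi'(\gamma)-1>0$. Therefore

$$U(t,Y+a_t)\ge U(t,Y_t)+(1+\kappa)\|n_t\|.$$

**Summation.** We insert the last two facts into (12) and sum over $2\le t\le T$. The initial terms are $O(1)$, so

$$\Gamma_T\ge U(T,Y_T)+\sum_{t\le T}(1+\kappa-\chi_t)\|n_t\|-O(\log(T+1)).$$

As $\chi_t=O(t^{-1/2})$, the terms with $\chi_t>\kappa$ cost $O(1)$ in total. Also $S_T=Y_T+\sum_{t\le T}n_t$. By (10),

$$\Gamma_T\ge\|S_T\|-\gamma\sqrt{vT}-O(\log(T+1)).$$

Finally, $\|\theta^T\|=O(1)$ by (11), so the last term of (3) is $O(1)$. ∎

### 5.4 A Hard Sequence of Batches

Fix a vector $q$ of norm at most one. Let $\varepsilon_1$ be a uniform random sign. For $t\ge2$, independently of the past, let $\varepsilon_t=\varepsilon_{t-1}$ with probability $\mu$, and $\varepsilon_t=-\varepsilon_{t-1}$ otherwise. Define

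$$(b_t,c_t)=\begin{cases}(\varepsilon_tq,\,0)&\text{if }t\ge2\text{ and }\varepsilon_t=\varepsilon_{t-1},\\(0,\,\varepsilon_tq)&\text{otherwise.}\end{cases}$$

Thus repetitions arrive stale and reversals arrive fresh. To *close* the sequence after $m$ iterations, we append $(b_{m+1},c_{m+1})=(\mu\varepsilon_mq,0)$. Each batch is realized by $M$ identical linear losses.

The closed sequence has sum $\zeta_mq$ and gain $N_m$, where

$$\zeta_m=\sum_{t\le m}\varepsilon_t+\mu\varepsilon_m,\qquad N_m=\Gamma_m+\mu\varepsilon_m\langle q,\theta^m\rangle,\qquad\zeta_0=N_0=0.$$

**LEMMA 5.1.** *For every server, $N_m$ and $\zeta_m$ are martingales. The increments of $\zeta$ are bounded, and from the second one on they have conditional variance $v$. For $m\ge1$, $\mathbb E\zeta_m^2=vm+\frac12$ and $\mathbb E\zeta_m^4=O(m^2)$.*

*Proof.* The first increments are fixed multiples of $\varepsilon_1$, and $\zeta_1^2=(1+\mu)^2=v+\frac12$.

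For $t\ge2$, condition on $\varepsilon_1,\dots,\varepsilon_{t-1}$. This fixes $\theta^{t-1}$ and $\theta^t$. The conditional means are

$$\mathbb E\varepsilon_t=\rho\varepsilon_{t-1},\qquad\mathbb Eb_t=\mu\varepsilon_{t-1}q,\qquad\mathbb Ec_t=-(1-\mu)\varepsilon_{t-1}q .$$

By (4), both of the increments

$$N_t-N_{t-1}=\langle b_t-\mu\varepsilon_{t-1}q,\theta^{t-1}\rangle+\langle c_t+\mu\varepsilon_tq,\theta^t\rangle,\qquad\zeta_t-\zeta_{t-1}=(1+\mu)\varepsilon_t-\mu\varepsilon_{t-1}$$

have conditional mean zero. The second has conditional variance $(1+\mu)^2-\mu^2=v$. The fourth moment bound follows from Azuma's inequality. ∎

A closed sequence starts with a fresh batch. We may therefore concatenate independent closed sequences, choosing each direction $q$ from the earlier signs. The gain observed at the ends of the sequences is again a martingale with mean zero.

### 5.5 Proof of Theorem 4.4

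**(a)** We may assume that $T$ is large. Let $k=\lfloor\sqrt T\rfloor$ and $m=\lfloor T/k\rfloor-1$. Concatenate $k$ closed sequences of $m+1$ iterations each, and use zero losses afterwards. For each sequence, choose a unit direction orthogonal to the current sum.

Then $X=\|S_T\|^2$ is a sum of $k$ independent copies of $\zeta_m^2$. By Lemma 5.1,

$$\mathbb EX\ge v(T-2\sqrt T),\qquad\operatorname{Var}X/(\mathbb EX)^2=O(1/k).$$

For $y\ge0$, we have $\sqrt y\ge1+\frac12(y-1)-\frac12(y-1)^2$. Taking $y=X/\mathbb EX$ gives $\mathbb E\|S_T\|\ge\sqrt{vT}-O(1)$. The expected gain is zero and (3) is an equality, so $\mathcal R_T\ge\mathbb E\|S_T\|$.

**(b)** Suppose the claim fails. Then there are $\alpha\in(0,\gamma)$ and $\kappa_0<\infty$ such that $\mathcal R_T\le\alpha\sqrt{vT}+\kappa_0$ for all $T$, in normalized units.

Fix a unit vector $q$ and apply this guarantee to the sequence closed after $T$ iterations. For every sign path and every $T$,

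$$|\zeta_T|-N_T\le\alpha\sqrt{vT}+\kappa_0 .$$

By optional stopping, every bounded stopping time $\nu\ge1$ satisfies

$$\mathbb E\big[|\zeta_\nu|-\alpha\sqrt{v\nu}\big]\le\kappa_0.\tag{13}$$

Fix $\beta\in(\alpha,\gamma)$ and an integer $\ell>1$. Let $Z$ be a standard Brownian motion, and define

$$\nu_n=\inf\{t\ge n:|\zeta_t|\ge\beta\sqrt{vt}\}\wedge n\ell,\qquad\tau=\inf\{s\ge1:|Z_s|\ge\beta\sqrt s\}.$$

We use the martingale invariance principle [3]: if a martingale $\zeta$ has bounded increments, and its first $n$ conditional variances sum to $vn+O(1)$, then $(\zeta_{\lfloor ns\rfloor}/\sqrt{vn})_{s\le\ell}$ converges in law to $(Z_s)_{s\le\ell}$.

Almost surely, Brownian motion crosses a smooth boundary immediately after touching it. Hence $(\nu_n/n,\ \zeta_{\nu_n}/\sqrt{vn})$ converges in law to $(\tau\wedge\ell,\ Z_{\tau\wedge\ell})$. Apply (13) to $\nu_n$ and divide by $\sqrt{vn}$. The integrand is then at least $-\alpha\sqrt\ell$, so Fatou's lemma gives

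$$\mathbb E|Z_{\tau\wedge\ell}|\le\alpha\,\mathbb E\sqrt{\tau\wedge\ell}.\tag{14}$$

It remains to show that $\mathbb E\sqrt\tau<\infty$. The function $f(s,x)=-\sqrt s\,\phi(x/\sqrt s)$ satisfies $\partial_sf+\frac12\partial_x^2f=0$. On the event $|Z_1|<\beta$, the process $f(s\wedge\tau,Z_{s\wedge\tau})$, $1\le s\le\ell$, is thus a bounded martingale. It starts at a value at most 1, and it is always at least $|\phi(\beta)|\sqrt{s\wedge\tau}$. Off this event, $\tau=1$. Letting $\ell\to\infty$ gives $\mathbb E\sqrt\tau\le1/|\phi(\beta)|<\infty$.

Now let $\ell\to\infty$ in (14). We obtain

$$\beta\,\mathbb E\sqrt\tau\le\mathbb E|Z_\tau|\le\alpha\,\mathbb E\sqrt\tau,$$

which contradicts $\alpha<\beta$. ∎

### 5.6 Proof of Theorem 4.5

Let $\|\cdot\|_*$ be the dual norm, let $\mathcal G$ be its unit ball, and let $h(S)=\max_{u\in K}\langle u,S\rangle$. We now have $\|b_t\|_*+\|c_t\|_*\le1$. Inequality (3) still holds, and (7) holds in the dual norm.

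We prove both parts together. Let $\omega$ refer to the model of the given server and $\omega'$ to the target model. Each equals 1 for the synchronous model and $v$ for APDP. Put $\lambda=\sqrt{\omega'/\omega}$.

**Step 1: blocks.** Divide the iterations into blocks of lengths $m_j=1+\lceil j^{2/9}\rceil$, for $j\ge1$. Block $j$ ends at time $t_j\asymp j^{11/9}$, and $t_0=0$. Let $k=\sup\{j:t_j\le T_0\}$.

Against the given server, we can fill block $j$ with linear losses whose vectors $a_t$ sum to $\xi_jq$, for any $q\in\mathcal G$, and whose conditional expected gain is zero. In the synchronous model, use $m_j$ independent uniform signs. In APDP, use a closed sequence, so that $\xi_j$ is a copy of $\zeta_{m_j-1}$. In both cases the $\xi_j$ are independent and finitely supported, and

$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2\ge\omega(m_j-1),\qquad\mathbb E|\xi_j|^3=O(m_j^{3/2}).$$

**Step 2: a potential from the given guarantee.** For integers $0\le j\le k$, define

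$$W_j(S)=\sup\ \mathbb E\Big[h\Big(S+\lambda\sum_{j<i\le\nu}\xi_iq_i\Big)-\lambda\psi(t_\nu)\Big].$$

The supremum is over predictable $q_i\in\mathcal G$ and bounded stopping times $\nu\in[j,k]$, in the filtration of $\xi_{j+1},\xi_{j+2},\dots$.

The given server ensures $h(S_{t_i})-\psi(t_i)\le\Gamma_{t_i}$ for all $i\le k$. Optional stopping and the homogeneity of $h$ give $W_0(0)\le0$. By stopping at once, or by playing one block first, we get

$$W_j\ge h-\lambda\psi(t_j),\qquad W_{j-1}(S)\ge\mathbb EW_j(S+\lambda\xi_jq)\quad(q\in\mathcal G).\tag{15}$$

Taking $q=0$ shows that $W_j\le W_{j-1}$, so $W_j(0)$ is finite. Each $W_j$ is a supremum of convex functions that share the Lipschitz constant of $h$. Hence it is finite, convex and $O(1)$-Lipschitz.

A strategy for $W_{j-1}(S)$ either stops at once or plays block $j$. In the first case, its value is at most $W_j(S)+\lambda\Lambda\sqrt{m_j}$. In the second, it is at most $W_j(S)+O(\mathbb E|\xi_j|)$. Therefore

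$$0\le W_{j-1}-W_j\le O(\sqrt{m_j}).\tag{16}$$

**Step 3: smoothing.** Let $z$ be a standard Gaussian vector, and set

$$r_j=(j+1)^{5/9},\qquad U_j(S)=\mathbb EW_j(S+r_jz),\qquad\delta_j=j^{-4/9}.$$

Each of $m_j^3/r_j^2$, $\sqrt{m_j}/r_j$ and $r_j-r_{j-1}$ is $O(\delta_j)$. The function $U_j$ is convex, and

$$U_j\ge W_j,\qquad U_0(0)\le O(1),\qquad\|\nabla^iU_j\|=O(r_j^{1-i})\quad(i=1,2,3).$$

The formula $\nabla U_j(S)=r_j^{-1}\mathbb E[z\,(W_j(S+r_jz)-W_j(S))]$, the Lipschitz property and (16) give, uniformly in $S$,

$$\|\nabla U_j-\nabla U_{j-1}\|=O(\delta_j).\tag{17}$$

Next, smooth the second inequality of (15) at radius $r_j$. Changing the radius on the left to $r_{j-1}$ costs $O(r_j-r_{j-1})$. Expanding the right side to second order gives

$$U_{j-1}(S)\ge U_j(S)+\frac{\omega'm_j}2\max_{q\in\mathcal G}q^\top\nabla^2U_j(S)\,q-O(\delta_j).\tag{18}$$

**Step 4: the new server.** In block $j\le k$, broadcast $\theta^t=\nabla U_j(P_t)$. If the target is APDP, $P_t$ is given by (6). If the target is synchronous, set $e_t=0$ and $P_t=S_{t-1}$. After block $k$, broadcast 0.

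Fix a block $j$, and write

$$S=S_{t_{j-1}},\quad\Delta=S_{t_j}-S,\quad g=\nabla U_j(S),\quad H=\nabla^2U_j(S),\quad\chi=\max_{q\in\mathcal G}q^\top Hq .$$

Within the block, $\theta^t=g+H(P_t-S)+O(m_j^2/r_j^2)$. In APDP, the last iterate of the previous block is also used once. By (17), it has the same expansion with an extra error $O(\delta_j)$. The gain of the block is therefore

$$\langle g,\Delta\rangle+\tfrac12\Delta^\top H\Delta-\sum_{t}\Big(\tfrac12a_t^\top Ha_t+b_t^\top He_t-\rho c_t^\top He_t\Big)+O(\delta_j).$$

The first two terms equal $U_j(S+\Delta)-U_j(S)+O(\delta_j)$.

We claim that the sum is at most $\frac12\omega'm_j\chi+O(\chi)$. This is immediate for a synchronous target, and also when $\chi=0$. Otherwise, the seminorm of the form $H/\chi$ is at most $\|\cdot\|_*$. We apply Lemma 4.1 to this form and telescope over the block, which proves the claim.

Since $\chi=O(\delta_j)$, (18) now gives

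$$\Gamma_{t_j}-\Gamma_{t_{j-1}}\ge U_j(S_{t_j})-U_{j-1}(S_{t_{j-1}})-O(\delta_j).$$

Summing over the blocks and using (15),

$$h(S_{t_j})-\Gamma_{t_j}\le\lambda\psi(t_j)+O\big((j+1)^{5/9}\big).$$

Given $T\le T_0$, choose $j$ with $t_j\le T<t_{j+1}$. The remaining iterations and the last term of (3) contribute $O(m_{j+1})$. Both error terms are $O(T^{5/11})$, and $\psi(t_j)\le\psi(T)$. ∎

### 5.7 Proof of Corollary 4.6

Padding with zero losses shows that a guarantee at horizon $T_0$ also holds at every earlier horizon. In either model, we may thus apply Theorem 4.5 with the constant function $\psi=V_{T_0}+1$ and $\Lambda=0$. This gives

$$V_T^{\rm APDP}=\sqrt v\,V_T^{\rm sync}+O(T^{5/11}).$$

Independent signs along a direction in which $K$ has positive width show that $V_T^{\rm sync}=\Omega(\sqrt T)$. The first claim follows.

For the second claim, take any $\alpha'$ greater than the value of $\alpha$ in one model. Some server in that model satisfies $\mathcal R_T\le\alpha'\sqrt T+\kappa_0$ for all $T$ and some $\kappa_0\ge0$. Apply Theorem 4.5 to this function with $T_0=\infty$, and let $\alpha'\downarrow\alpha$. The two directions give the two inequalities. ∎

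## 6 RELATED WORKS

The closest work is Theorem 5.1 of Zhao, Zhou and Gao [19], whose model and regret we adopt. Its form follows the analysis of delayed gradient descent by Langford, Smola and Zinkevich [11]. Later papers treat arbitrary delays and obtain the optimal order of regret in terms of the total delay [5, 9, 14]. The bound of Hsieh et al. [8] for delayed dual averaging charges each gradient for its own squared norm and for twice its products with the missing gradients. In APDP, this gives the coefficient 3 used in Table 1.

For a fixed and known delay, Weinberger and Ordentlich [16] interleave independent learners. Their method gives the coefficient 2 for fully stale batches. Theorem 4.4 shows that no method attains this value for unpredictable splits.

Sharp constants are better understood without delay. Abernethy et al. [1] solve the Euclidean game with a known horizon, and we borrow their use of orthogonal directions. Harvey et al. [7] show that $\gamma$ governs the anytime regret for two experts. The function $\phi$ and the square-root stopping boundary come from their work, which builds on results for Brownian motion such as [2, 4, 15]. Zhang, Cutkosky and Paschalidis use the same potential for unconstrained learning [17], and they rescale it to pay for switching costs [18]. Comparing discrete games through smoothed value functions, as in Section 5.6, is a standard technique; see Krylov [10].

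Extrapolation is also a familiar response to staleness. Flaspohler et al. [6] treat delay as a form of optimism. Mitliagkas et al. [12] observe that negative momentum can offset asynchrony, and with a constant rate our update (5) is a momentum method with coefficient $-\rho$. What we add is the amortized inequality of Lemma 4.1, the matching sequence of Lemma 5.1, and the optimal constants that follow from them.

## 7 CONCLUSION

We have identified the worst-case cost of asynchrony in APDP for convex Lipschitz losses. In every fixed finite-dimensional geometry, it multiplies the leading term of the minimax regret by $\sqrt{1+\sqrt2}$. For a Euclidean ball, an over-relaxed server lowers the constant 4 of [19] to 3.108 at every horizon. A nonlinear version attains the optimal asymptotic value 2.872.

Two questions remain open. One is whether the logarithmic remainder in Theorem 4.3 can be removed. The other is the exact constant when the version difference can exceed one.
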